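# Almost global emergence of circular formation on every connected undirected graph

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether any number of constant-speed unicycles can settle on a common circle whose radius is not prescribed, using neither memory nor communication. We construct one steering law that achieves this on every fixed connected undirected graph. Each agent turns left or right at its maximal rate, according to the sign of a locally measured quantity. The law is discontinuous, contains a nowhere differentiable heading term, and is understood as a differential inclusion. From every initial state outside an explicit null set, every solution converges, in relative coordinates, to a single circular formation. The gains need not depend on the graph or its size. Explicit estimates tie the final radius and spacing to the initial distances and headings. Moreover, every radius at or above the minimum turning radius belongs to a Lyapunov stable formation. Finally, we extend the law to distance-dependent neighborhoods, with links that fade near the sensing boundary and near finitely many heading differences. From every initial state, each cluster held together by links of non-vanishing weight is eventually arbitrarily close to a circular formation.

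## 1 Introduction

Circular motion is a basic pattern for vehicles that cannot stop, and it is a simple model of fish milling. A long-standing question is whether local interactions alone can produce it.

The first analyses concern cyclic pursuit. Marshall et al. (2004, 2006) and Zheng et al. (2009) obtain equally spaced formations and determine their local stability by linearization.

Global results are known when the agents share more information. Sepulchre et al. (2007, 2008) and El-Hawwary and Maggiore (2013) treat complete or general graphs, with the radius given to every agent. Scardovi et al. (2008) let the agents agree on a rotation vector through consensus variables, which must be stored and communicated.

Yao et al. (2025) formulate the problem studied here: the radius and spacing should emerge from the initial conditions, under a memoryless law that uses local measurements only. They prove local stability results for $n\le3$ and for equal spacing, and almost global convergence for $n=2$. With distance-dependent neighborhoods, their simulations show the group splitting into rotating clusters. Their sequel (Yao et al., 2026) completes the local stability classification in cyclic pursuit for all $n$ at one gain, and leaves general graphs for future work. To our knowledge, no published result gives almost global convergence in this setting for arbitrary $n$ and general graphs.

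We obtain such a result with a new law that uses the same measurements. The paper makes three contributions.

First, on every fixed connected undirected graph, every solution that starts outside an explicit null set converges in relative coordinates to one circular formation (Theorem 6). All positive gains are allowed.

Second, the limit is selected by the initial state. Its radius is determined by the initial distances and headings up to an explicit error, and its spacing reproduces the initial heading differences to a chosen resolution. Every feasible radius is that of a stable formation (Theorem 7).

Third, for a weighted form of distance-dependent neighborhoods, we prove that clusters become circular, for every $n$ and every initial state (Theorem 9).

Several ingredients are borrowed. Our Lyapunov functions combine the center-disagreement and phase potentials of Sepulchre et al. (2007, 2008). The ability of a relay to supply an unknown steady input is standard in sliding mode control (Utkin, 1992), and Dovrat and Bruckstein (2017) use two turning rates to gather unicycles. The heading term is a variant of the function of Takagi (1903). Its use is suggested by the way wiggly energies produce dry friction (Abeyaratne et al., 1996; Mielke, 2012). Two observations are new here. One relay law makes a whole family of Lyapunov functions nonincreasing, with one function for each feasible radius. The rough term then leaves circular formations as the only motions along which none of them decreases.

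Section 2 gives the model and a limitation of smooth laws. Section 3 presents the law and the key lemmas. Section 4 contains the results for fixed graphs, Section 5 treats distance-dependent neighborhoods, and Section 6 concludes. The longer proofs are collected in the appendix.

## 2 Problem formulation and preliminaries

### 2.1 Unicycle model

Identify the plane with $\mathbb C$, write $\imath=\sqrt{-1}$, and normalize the common speed to one. Agent $i\in\mathcal I=\{1,\dots,n\}$, $n\ge2$, obeys

$$
\dot z_i=v_i:=e^{\imath\theta_i},\qquad \dot\theta_i=\omega_i. \tag{1}
$$

The agents are points, and collisions are not modeled. Until Section 5, the sensing graph $\mathcal G=(\mathcal I,\mathcal E)$ is fixed, undirected and connected. It has $n_{\mathsf e}$ edges and neighbor sets $\mathcal N_i$. Sums over $\mathcal E$ count each edge once.

For $j\in\mathcal N_i$, agent $i$ measures the distance $\rho_{ij}$, the bearing $\alpha_{ij}$ and the heading difference $\theta_{ij}$:

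$$
\rho_{ij}e^{\imath\alpha_{ij}}=\bar v_i(z_j-z_i),\qquad \theta_{ij}=\theta_j-\theta_i.
$$

The state in relative coordinates is

$$
\xi=\big(\bar v_1(z_i-z_1),\ \theta_i-\theta_1\big)_{i\ge2}\in\mathbb C^{n-1}\times\mathbb T^{n-1},\qquad \mathbb T=\mathbb R/2\pi\mathbb Z.
$$

Equilibria, stability and convergence all refer to $\xi$.

### 2.2 Circular formation

**Definition 1.** A set of agents is in a *circular formation* with signed radius $R\neq0$ if $z_i+\imath Rv_i$ is the same point for all of them. The formation is counterclockwise if $R>0$ and clockwise if $R<0$.

A circular formation is preserved when all agents turn at the rate $1/R$. We write $\mathcal C$ for the set of states $\xi$ at which the whole group is in a circular formation. Definition 1 allows two agents to share a position. Theorem 6 gives a condition that excludes this in the limit.

Define

$$
B_{ij}=\operatorname{Im}\big(\overline{(z_j-z_i)}\,(v_j-v_i)\big)=\rho_{ij}(\sin\alpha_{ij}+\sin\alpha_{ji}),
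$$

$$
A=\sum_{\mathcal E}\rho_{ij}^2,\qquad B=\sum_{\mathcal E}B_{ij},\qquad C=\sum_{\mathcal E}|v_j-v_i|^2.
$$

Then $|B_{ij}|\le2\rho_{ij}$, and for every real $R$,

$$
\sum_{\mathcal E}\big|(z_j+\imath Rv_j)-(z_i+\imath Rv_i)\big|^2=A-2RB+R^2C. \tag{2}
$$

In a circular formation with signed radius $R$,

$$
A=R^2C,\qquad B=RC,\qquad \rho_{ij}\cos\alpha_{ij}=R\sin\theta_{ij}. \tag{3}
$$

### 2.3 A limitation of smooth laws

The law of Yao et al. (2025) makes every circular formation an equilibrium. On a general graph, identical agents using a smooth law of this kind cannot make all counterclockwise formations stable.

**Proposition 2.** *Let $\mathcal G$ be the path on three vertices. Suppose that each $\omega_i$ is a $C^1$ function of the measurements of agent $i$, defined whenever its measured distances are positive, and that the two end agents use the same function. If every counterclockwise formation is an equilibrium, then some counterclockwise formation with distinct positions is linearly unstable.*

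See Appendix A.1 for the proof.

We therefore do not require every spacing to be an equilibrium. We seek almost global convergence, together with stable formations of every feasible radius and of every spacing up to a chosen resolution.

## 3 Control design and stability analysis

### 3.1 Relay control

Let $g$ be the odd $2\pi$-periodic function with

$$
g(x)=\min\Big\{x,\ \frac{\pi-x}{\pi-1}\Big\},\qquad 0\le x\le\pi.
$$

Its slope is $1$ on $(-1,1)$ and $-1/(\pi-1)$ on $(1,2\pi-1)$. Thus $|g|\le1$ and $g$ is $1$-Lipschitz. Define the continuous function

$$
h(x)=\sum_{k=1}^\infty\frac{g(N_kx)}{k!},\qquad N_k=(k!)^2. \tag{4}
$$

Choose a maximal turning rate $\bar\omega>0$, a gain $\ell>0$ and an integer $m\ge1$. The minimum turning radius is $r=1/\bar\omega$. Put

$$
f(x)=\ell\Big(h(x)-\cot\frac{mx}{2}\Big),\qquad \sigma_{ij}=f(\theta_{ij})-\rho_{ij}\cos\alpha_{ij}.
$$

The control law is

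$$
\omega_i\in\bar\omega\operatorname{Sgn}(\sigma_i),\qquad \sigma_i=\sum_{j\in\mathcal N_i}\sigma_{ij}, \tag{5}
$$

where $\operatorname{Sgn}(s)=\{s/|s|\}$ for $s\ne0$ and $\operatorname{Sgn}(0)=[-1,1]$. Apart from the heading term, an agent turns left when its neighbors are on balance behind it, and right when they are ahead.

The law is defined on

$$
\mathcal X=\{\xi:\ m\theta_{ij}\notin2\pi\mathbb Z\ \text{ for every edge }\{i,j\}\}.
$$

This is an open set of full measure that places no restriction on the positions. For $m=1$ it excludes only the states in which two neighbors have equal headings. We call its finitely many connected components *chambers*. On a chamber, the difference $\theta_{ij}$ on each edge stays in one open arc of length $2\pi/m$.

A *solution* is a locally absolutely continuous trajectory that satisfies (1) and (5) almost everywhere. This includes all Filippov solutions. The right-hand side is upper semicontinuous with nonempty compact convex values. Solutions therefore exist from every state in $\mathcal X$ and can be continued while they remain in a compact subset (Filippov, 1988, §7). Uniqueness is not needed, since our results hold for every solution.

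### 3.2 A family of Lyapunov functions

The odd function $f$ is the derivative of the even $2\pi$-periodic function

$$
u(x)=\ell\int_0^xh(y)\,dy-\frac{2\ell}{m}\log\Big|\sin\frac{mx}{2}\Big|.
$$

Both terms are nonnegative, because $\int_0^xg\ge0$ for all $x$. Also, $u\to\infty$ as $mx$ approaches $2\pi\mathbb Z$. Set

$$
U=\sum_{\mathcal E}u(\theta_{ij}),\qquad V_\kappa=\frac\kappa2A-B+U,\qquad \kappa\in\mathbb R.
$$

These functions are $C^1$ on $\mathcal X$.

**Lemma 3.** *For $|\kappa|\le\bar\omega$, every solution satisfies, almost everywhere,*

$$
\dot V_\kappa=\sum_i(\kappa-\omega_i)\sigma_i\le-(\bar\omega-|\kappa|)\sum_i|\sigma_i|. \tag{6}
$$

*Every maximal solution exists for all $t\ge0$, stays in a compact subset of one chamber, and satisfies $\int_0^\infty\sum_i|\sigma_i|\,dt<\infty$.*

**Proof.** Let $p_{ij}=-\rho_{ij}\cos\alpha_{ij}$. Differentiation along (1) gives

$$
\frac12\frac{d}{dt}\rho_{ij}^2=p_{ij}+p_{ji},\qquad \dot B_{ij}=\omega_ip_{ij}+\omega_jp_{ji},
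$$

$$
\frac{d}{dt}u(\theta_{ij})=-\omega_if(\theta_{ij})-\omega_jf(\theta_{ji}).
$$

Since $f(\theta_{ij})+f(\theta_{ji})=0$, we obtain

$$
\frac{d}{dt}\Big(\frac\kappa2\rho_{ij}^2-B_{ij}+u(\theta_{ij})\Big)=(\kappa-\omega_i)\sigma_{ij}+(\kappa-\omega_j)\sigma_{ji}. \tag{7}
$$

Summing over the edges and using $\omega_i\sigma_i=\bar\omega|\sigma_i|$ proves (6).

For $\kappa>0$ we have $V_\kappa\ge\sum_{\mathcal E}\big(\kappa\rho_{ij}^2/2-2\rho_{ij}+u(\theta_{ij})\big)$. An upper bound on $V_\kappa$ thus bounds $\rho_{ij}$ and $u(\theta_{ij})$ on every edge. As $\mathcal G$ is connected, the sublevel sets of $V_\kappa$ are compact subsets of $\mathcal X$. The remaining claims follow from (6) with $\kappa=\bar\omega/2$. $\square$

The quantity $\sigma_i$ in (6) does not depend on $\kappa$. This is why the agents need no knowledge of the final radius.

### 3.3 Sliding motions

All the functions $V_\kappa$ are constant while every $\sigma_i$ vanishes, so Lemma 3 alone allows persistent oscillations. The term $h$ rules them out. We state this for weighted graphs, as needed in Section 5.

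**Lemma 4.** *Give the edges of $\mathcal G$ constant weights $w_{ij}=w_{ji}>0$. Consider a trajectory of (1) in $\mathcal X$, on a time interval of positive length, with $|\omega_i|\le\bar\omega$ and*

$$
\sum_{j\in\mathcal N_i}w_{ij}\sigma_{ij}\equiv0\qquad\text{for all }i.
$$

*Then the agents are in a fixed circular formation with signed radius $R$, $|R|\ge r$, and they all turn at the rate $1/R$.*

The next lemma prevents a solution from drifting forever among the equilibria. Define $H:\mathbb T^{n-1}\to\mathbb R^n$ on the relative headings by $H_i=\sum_{j\in\mathcal N_i}h(\theta_{ij})$.

**Lemma 5.** *Let $Z\subset\mathbb T^{n-1}$ be nonempty and connected. If $H$ agrees on $Z$ with a $C^1$ map defined in a neighborhood of $Z$, then $Z$ is a single point.*

Both lemmas are proved in Appendix A.2.

## 4 Almost global convergence

### 4.1 Convergence to a single formation

Write $\hat\rho=\sqrt{A/n_{\mathsf e}}$ for the root-mean-square distance between neighbors. Similarly, put $\hat\delta=\sqrt{C/n_{\mathsf e}}$ and $\hat u=U/n_{\mathsf e}$.

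**Theorem 6.** *Let $\mathcal G$ be any connected undirected graph with $n\ge2$, and let $\bar\omega,\ell>0$ and the integer $m\ge1$ be arbitrary. Every solution of (1), (5) with $\xi(0)\in\mathcal X$ has the following properties.*

*(i) The state $\xi(t)$ converges to an equilibrium $\bar\xi\in\mathcal C$ with signed radius $R$, $|R|\ge r$. For all $i$ and $s$, $\theta_i(t+s)-\theta_i(t)\to s/R$ as $t\to\infty$.*

*(ii) On each edge, $\theta_{ij}$ changes by less than $2\pi/m$, and neighbors have distinct positions at $\bar\xi$. If the initial headings are pairwise at least $2\pi(n-1)/m$ apart on $\mathbb T$, all positions at $\bar\xi$ are distinct.*

*(iii) The radius satisfies*

$$
\big|\,|R|\,\hat\delta(\infty)-\hat\rho(0)\big|\le4r+\sqrt{2r\,\hat u(0)},\qquad \big|\hat\delta(\infty)-\hat\delta(0)\big|\le\frac{2\pi}{m}.
$$

See Appendix A.3 for the proof.

For large $m$ and small $r$, part (iii) says that

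$$
R^2\approx\frac{\sum_{\mathcal E}|z_j(0)-z_i(0)|^2}{\sum_{\mathcal E}|v_j(0)-v_i(0)|^2}.
$$

The group thus realizes a ratio of two network-wide sums, although each agent senses only its neighbors.

### 4.2 Stability at every feasible radius

**Theorem 7.** *Under the assumptions of Theorem 6, for every $R\ge r$ each chamber contains a Lyapunov stable counterclockwise formation of radius $R$. Hence every counterclockwise formation of radius $R\geq r$ is approximated by a stable one of the same radius, with an error of at most $2\pi/m$ in the angular separation on each edge.*

**Proof.** Let $\kappa=1/R$. By (2),

$$
V_\kappa=\frac1{2R}\sum_{\mathcal E}\big|(z_j+\imath Rv_j)-(z_i+\imath Rv_i)\big|^2+\Big(U-\frac R2C\Big).
$$

Since its sublevel sets are compact, $V_\kappa$ attains a minimum on the chamber. The last bracket depends on the headings only. Each minimizer is therefore a circular formation of radius $R$ whose headings are a critical point of that bracket:

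$$
\sum_{j\in\mathcal N_i}\big(f(\theta_{ij})-R\sin\theta_{ij}\big)=0\qquad\text{for all }i. \tag{8}
$$

By (3), this means $\sigma_i=0$. Rotation at the rate $\kappa\le\bar\omega$ is then a solution, so each minimizer is an equilibrium. Equation (8) also equates $H$ with a smooth map. By Lemma 5, every connected set of minimizers is a single point.

Fix a minimizer $\bar\xi$. For $\varepsilon>0$, let $K_\varepsilon$ be the connected component of $\{V_\kappa\le V_\kappa(\bar\xi)+\varepsilon\}$ that contains $\bar\xi$. It is a compact neighborhood of $\bar\xi$, and no solution leaves it, by (6). The intersection of these nested compact connected sets is a connected set of minimizers, so it equals $\{\bar\xi\}$. Thus $K_\varepsilon$ shrinks to $\bar\xi$ as $\varepsilon\to0$, which proves stability.

The last claim holds because every state lies in the closure of a chamber. $\square$

### 4.3 Finite approximations

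The infinite series (4) is needed in our argument only for exact convergence. A partial sum, which is piecewise linear, achieves any given accuracy.

**Proposition 8.** *Fix $\mathcal G$, the parameters, a compact set $K\subset\mathcal X$ and $\varepsilon>0$. Replace $h$ by the sum of its first $M$ terms. If $M$ is sufficiently large, every solution starting in $K$ satisfies $\limsup_{t\to\infty}\operatorname{dist}(\xi(t),\mathcal C)\le\varepsilon$.*

See Appendix A.4 for the proof.

## 5 Extension to distance-dependent neighborhoods

Suppose now that each agent senses those within a range $d>8r$. For every pair define

$$
e_{ij}=\frac{\rho_{ij}^2-4rB_{ij}+16r^2+4r\,u(\theta_{ij})}{(d-4r)^2},
$$

with $e_{ij}=\infty$ when $m\theta_{ij}\in2\pi\mathbb Z$. The numerator lies between $(\rho_{ij}-4r)^2$ and $(\rho_{ij}+4r)^2+4r\,u(\theta_{ij})$. Hence $e_{ij}\ge0$, and

$$
\rho_{ij}<d-8r-2\sqrt{r\,u(\theta_{ij})}\quad\Longrightarrow\quad e_{ij}<1\quad\Longrightarrow\quad\rho_{ij}<d. \tag{9}
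$$

We call $i$ and $j$ *linked* when $e_{ij}<1$. For small $r$ this is the usual disk neighborhood, except in a thin layer at the boundary and near $m$ values of the heading difference.

Let $\mathsf c$ be the Cantor function on $[0,1]$, and define the cutoff

$$
w(e)=\begin{cases}1,&0\le e\le1/2,\\ 1-\mathsf c(2e-1),&1/2\le e\le1,\\ 0,&1\le e\le\infty.\end{cases}
$$

It is continuous, nonincreasing, positive exactly on $[0,1)$, and locally constant on a dense open set. With $w_{ij}=w(e_{ij})$, the extended law is

$$
\omega_i\in\bar\omega\operatorname{Sgn}(\sigma_i),\qquad \sigma_i=\sum_{j\ne i:\ e_{ij}<1}w_{ij}\sigma_{ij}. \tag{10}
$$

By (9), it involves only agents within range. Each summand, extended by zero, is a continuous compactly supported function of the pair's relative position and heading. Solutions therefore exist for all $t\geq0$ from every initial state.

A *$\delta$-cluster* is a set of at least two agents that is connected by links of weight at least $\delta$ between its members.

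**Theorem 9.** *Let $d>8r$. For any $n\geq2$, any initial state and any solution of (1), (10), the following hold.*

*(i) For all $\delta,\varepsilon>0$ there is a time $T$ such that, whenever $t\ge T$ and $S$ is a $\delta$-cluster at time $t$, there are $c\in\mathbb C$ and $R\in\mathbb R$ with $|R|\ge r$ and*

$$
|z_i(t)+\imath Rv_i(t)-c|\le\varepsilon\qquad\text{for all }i\in S.
$$

*(ii) For all $t\ge0$,*

$$
\sum_{i<j}w_{ij}(t)\ \ge\ \sum_{i<j}\int_{e_{ij}(0)}^\infty w(e)\,de.
$$

See Appendix A.5 for the proof.

Part (ii) shows that a group with at least one initial link cannot dissolve into isolated agents. The radius also remains free. A formation given by Theorem 7 for the complete graph is stable under (10) if all its $e_{ij}$ are below $1/2$, since the two laws then agree near it.

## 6 Concluding remarks

On any fixed connected undirected graph, one memoryless local law brings constant-speed unicycles from almost every initial state to a circular formation whose radius is not prescribed. A weighted version of the law produces circular clusters under a limited sensing range.

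These results concern the laws (5) and (10). They do not settle the global behavior of the law of Yao et al. (2025), and they do not cover directed graphs such as cyclic pursuit. The proofs give no convergence rate and do not show that the center converges in a fixed frame. Theorem 9 does not assert that cluster membership eventually stops changing.

The law also relies on ideal sliding, and its heading term has structure at all scales. It remains open whether one smooth memoryless law can combine almost global convergence with a continuum of stable radii on every connected undirected graph.

## Appendix: Deferred proofs

### A.1 Proof of Proposition 2

Let agent 3 be the middle vertex. For an end agent $i$, write $(\rho,\alpha,\gamma)=(\rho_{i3},\alpha_{i3},\alpha_{3i})$ and $\omega_i=F(\rho,\alpha,\gamma)$. With $\mu=(\sin\alpha+\sin\gamma)/\rho$, the relative dynamics are

$$
\dot\rho=-\cos\alpha-\cos\gamma,\qquad \dot\alpha=\mu-F,\qquad \dot\gamma=\mu-\omega_3.
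$$

By assumption, $F=2\sin\alpha/\rho$ on the surface $\alpha+\gamma=\pi$, $0<\alpha<\pi$. At each point of this surface there is thus a real number $b$ with

$$
dF=d(2\sin\alpha/\rho)+b\,(d\alpha+d\gamma).
$$

Consider a formation of radius one in which both end agents have the same position, with $q:=\cot\alpha<-1$. Let $x$, $a$ and $y$ be the perturbations of $\log\rho$, $\alpha$ and $\alpha+\gamma$, and let $\tilde\omega_3$ be that of $\omega_3$. For either end agent, linearization gives

$$
\dot x=\frac y2,\qquad \dot a=-\Big(\frac q2+b\Big)y,\qquad \dot y=qa-x-(q+b)y-\tilde\omega_3.
$$

The difference of the two agents' perturbations obeys the same equations without $\tilde\omega_3$. Hence the roots of

$$
\lambda^2+(q+b)\lambda+\frac{1+q^2}{2}+bq
$$

are eigenvalues of the full linearization. If $q+b<0$, their sum is positive. Otherwise $bq\le-q^2$, and their product is at most $(1-q^2)/2<0$. In both cases one root has positive real part. The Jacobian is continuous, so such an eigenvalue persists when one end agent is moved slightly along the circle. $\square$

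### A.2 Proofs of Lemmas 4 and 5

Both proofs use the fact that $h$ resembles $g$ at the scale $1/N_k$. For all real $x,y$ and $k\ge2$,

$$
\Big|\,k!\big[h(x+y/N_k)-h(x)\big]-\big[g(N_kx+y)-g(N_kx)\big]\Big|\le\frac{2(|y|+1)}{k}. \tag{A.1}
$$

Indeed, the $k$th term of (4) gives exactly the second bracket. The terms with index $l<k$ contribute at most $|y|\sum_{l<k}l!/k!\le2|y|/k$, since $g$ is $1$-Lipschitz. Those with $l>k$ contribute at most $2\sum_{l>k}k!/l!\le2/k$, since $|g|\le1$.

**Proof of Lemma 4.** *Step 1: the heading differences are constant.* The headings are Lipschitz, so almost every interior time $t_0$ is a point of differentiability of all of them. Suppose that the values $\dot\theta_i(t_0)$ are not all equal. By connectedness, some agent $i$ with the smallest value has a neighbor with a larger one. Thus

$$
\nu_j:=\dot\theta_j(t_0)-\dot\theta_i(t_0)\ge0\qquad(j\in\mathcal N_i),
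$$

and $J=\{j\in\mathcal N_i:\nu_j>0\}$ is nonempty.

By hypothesis,

$$
\sum_{j\in\mathcal N_i}w_{ij}h(\theta_{ij})=\sum_{j\in\mathcal N_i}w_{ij}\Big(\cot\frac{m\theta_{ij}}2+\frac{\rho_{ij}\cos\alpha_{ij}}{\ell}\Big).
$$

The right side is Lipschitz in time near $t_0$. For fixed $s\in\mathbb R$, its increment between $t_0$ and $t_0+s/N_k$, multiplied by $k!$, therefore tends to zero.

Choose a subsequence of $k$ along which each $N_k\theta_{ij}(t_0)$ converges modulo $2\pi$, to $\phi_j$ say. Since $N_k\big[\theta_{ij}(t_0+s/N_k)-\theta_{ij}(t_0)\big]\to\nu_js$, applying (A.1) to the left side gives

$$
\sum_{j\in J}w_{ij}\big[g(\phi_j+\nu_js)-g(\phi_j)\big]=0\qquad\text{for all }s\in\mathbb R. \tag{A.2}
$$

Let $\chi_j(s)$ be $1$ if $\phi_j+\nu_js\in[-1,1]+2\pi\mathbb Z$, and $0$ otherwise. Outside a locally finite set $D$ of values of $s$, we have $g'(\phi_j+\nu_js)=(\pi\chi_j(s)-1)/(\pi-1)$ for all $j\in J$. Differentiating (A.2) shows that, with $a_j=w_{ij}\nu_j>0$ and some constant $b$,

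$$
\sum_{j\in J}a_j\chi_j(s)=b\qquad\text{for all }s\notin D. \tag{A.3}
$$

Regard (A.3) as a homogeneous linear system in the unknowns $(a,b)$. It has finitely many distinct equations, all with integer coefficients. Rational solutions are therefore dense among its real solutions, and there is a rational solution $(a',b')$ with all $a'_j>0$.

Each $\chi_j$ is periodic with mean $1/\pi$. Averaging (A.3) for $(a',b')$ over $s$ gives $\sum_ja'_j=\pi b'$. This contradicts the irrationality of $\pi$. Hence all agents have a common turning rate $\omega(t)$ almost everywhere, and every $\theta_{ij}$ is constant.

*Step 2: the motion is circular.* Let $L$ be the weighted Laplacian, $(Lz)_i=\sum_{j\in\mathcal N_i}w_{ij}(z_i-z_j)$. Put

$$
\eta_i=\bar v_i(Lz)_i,\qquad \gamma_i=\bar v_i(Lv)_i.
$$

By Step 1, each $\gamma_i$ is constant, and

$$
\dot\eta_i=-\imath\omega\eta_i+\gamma_i. \tag{A.4}
$$

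The hypothesis reads $\operatorname{Re}\eta_i=-\sum_jw_{ij}f(\theta_{ij})$. These real parts are constant, and they sum to zero because $f$ is odd. Thus $\sum_i\eta_i=-\imath\beta(t)$ with $\beta$ real. Also,

$$
\Gamma:=\sum_i\gamma_i=\sum_{\mathcal E}w_{ij}|v_j-v_i|^2>0,
$$

since neighbors have distinct headings on $\mathcal X$.

Summing (A.4) gives $-\imath\dot\beta=\Gamma-\omega\beta$. The left side is imaginary and the right side is real, so both vanish. Hence $\beta$ is constant and $\omega=\Gamma/\beta$ is a nonzero constant.

Now (A.4) yields $\eta_i=\gamma_i/(\imath\omega)+\zeta_ie^{-\imath\omega t}$ for some constant $\zeta_i\in\mathbb C$. As $\operatorname{Re}\eta_i$ is constant, $\zeta_i=0$. This says that $L(z+\imath v/\omega)=0$. By connectedness, $z_i+\imath v_i/\omega$ is the same for all $i$, and by (1) it does not move. The lemma follows with $R=1/\omega$. $\square$

**Proof of Lemma 5.** Represent relative headings by vectors in $Y=\{y\in\mathbb R^n:y_1=0\}$. Suppose that $Z$ contains $\theta^0$ and another point. Choose a subsequence along which $N_k\theta^0\to\phi$ modulo $2\pi$, and define $G:Y\to\mathbb R^n$ by

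$$
G_i(y)=\sum_{j\in\mathcal N_i}g(\phi_j-\phi_i+y_j-y_i).
$$

Since $Z$ is connected, it meets every sufficiently small sphere around $\theta^0$. Given $s>0$, for all large $k$ there is thus $y^k\in Y$ with $\|y^k\|=s$ and $\theta^0+y^k/N_k\in Z$. By hypothesis,

$$
k!\,\big\|H(\theta^0+y^k/N_k)-H(\theta^0)\big\|=O(1/k!).
$$

By (A.1), any limit point $y$ of the $y^k$ along the subsequence satisfies $G(y)=G(0)$ and $\|y\|=s$. As $s>0$ is arbitrary, the level set $\{G=G(0)\}$ is uncountable.

The hyperplanes $\phi_j-\phi_i+y_j-y_i\in\pm1+2\pi\mathbb Z$, $\{i,j\}\in\mathcal E$, divide $Y$ into countably many closed convex cells. On each cell $G$ is affine. Its linear part is minus a Laplacian of $\mathcal G$ with edge weights in $\{1,\tau\}$, where $\tau=-1/(\pi-1)$.

Delete the first row and column of this Laplacian. By the matrix-tree theorem, the determinant is the sum, over all spanning trees, of the products of their edge weights. It is therefore the value at $\tau$ of a nonzero polynomial with nonnegative integer coefficients. Since $\tau$ is transcendental, it does not vanish. So $G$ is injective on each cell, and its level sets are countable. This is a contradiction. $\square$

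### A.3 Proof of Theorem 6

*Limit points are circular.* By Lemma 3, the set $\Omega$ of limit points of $\xi(t)$ is a nonempty compact connected subset of one chamber. Let $t_k\to\infty$ with $\xi(t_k)\to\bar\xi\in\Omega$. Apply a rigid motion to the trajectory on $[t_k,t_k+1]$ so that agent 1 starts at the origin with heading zero, and shift time to $[0,1]$.

These pieces are uniformly bounded and uniformly Lipschitz. By the Arzelà–Ascoli theorem, a subsequence converges uniformly. The limit is a trajectory of (1) in $\mathcal X$ that starts at $\bar\xi$ and has $|\omega_i|\le\bar\omega$. Since $\int_{t_k}^{t_k+1}|\sigma_i|\,dt\to0$ and $\sigma_i$ is continuous, all $\sigma_i$ vanish along it.

By Lemma 4, this trajectory is the rotation of a circular formation at the rate $1/R$, with $|R|\ge r$. In particular, $\bar\xi$ is an equilibrium in $\mathcal C$ and satisfies (8).

*There is only one limit point.* The functions $V_0$ and $V_{\bar\omega/2}$ are monotone and bounded along the solution. Hence $A=4r(V_{\bar\omega/2}-V_0)$ has a limit $A_\infty$.

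On $\Omega$, the signed radius $R=B/C$ is continuous and nonzero, so its sign is constant. By (3), $R=\pm\sqrt{A_\infty/C}$ with this sign, which is a smooth function of the headings on the chamber. Substituting it in (8) shows that $H$ agrees with a smooth map on the projection of $\Omega$ to $\mathbb T^{n-1}$. By Lemma 5, this projection is a single point. The headings and $R$ determine a circular formation, so $\Omega=\{\bar\xi\}$.

All the limit trajectories above are now the same rotation. Thus $\theta_i(t+s)-\theta_i(t)\to s/R$ for $s\in[0,1]$, and by addition for all $s$. This proves (i).

*Spacing.* The solution and its limit lie in one chamber. On each edge, $\theta_{ij}$ therefore changes by less than $2\pi/m$, and its limit is not in $2\pi\mathbb Z$. Any two agents are joined by a path of at most $n-1$ edges, so their heading difference changes by less than $2\pi(n-1)/m$. In a circular formation, distinct headings imply distinct positions. This proves (ii).

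*Radius.* Apply (6) with $\kappa=\pm\bar\omega$. Since $U\ge0$ and $|B|\le2n_{\mathsf e}\hat\rho$,

$$
\big|\hat\rho(t)^2-\hat\rho(0)^2\big|\le\frac{2r}{n_{\mathsf e}}\big(B(t)-B(0)+U(0)\big)\le4r\big(\hat\rho(t)+\hat\rho(0)\big)+2r\,\hat u(0).
$$

Let $x=|\hat\rho(t)-\hat\rho(0)|$. If $x>4r$, then

$$
(x-4r)^2\le(x-4r)\big(\hat\rho(t)+\hat\rho(0)\big)\le2r\,\hat u(0).
$$

So $x\le4r+\sqrt{2r\,\hat u(0)}$ for all $t$. Letting $t\to\infty$ and using (3) gives the first inequality in (iii). The second follows from (ii), because $|v_j-v_i|=2|\sin(\theta_{ij}/2)|$ is $1$-Lipschitz in $\theta_{ij}$. $\square$

### A.4 Proof of Proposition 8

Mark the truncated quantities with a superscript $M$, and let $\kappa=\bar\omega/2$. Lemma 3 and its proof hold for each $M$. Since $\int_0^xg\ge0$, we have $V^0_\kappa\le V^M_\kappa\le V_\kappa$. For every $M$, all solutions from $K$ therefore stay in the same compact set $\{V^0_\kappa\le\max_KV_\kappa\}\subset\mathcal X$.

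Suppose the claim fails along a sequence $M_k\to\infty$. For each $k$ there are then a solution and a time $t_k$ with

$$
\operatorname{dist}(\xi(t_k),\mathcal C)>\varepsilon,\qquad \int_{t_k}^{t_k+1}\sum_i|\sigma_i^{M_k}|\,dt<\frac1k.
$$

Take a limit of these pieces as in Appendix A.3. The partial sums converge uniformly to $h$, so all $\sigma_i$ vanish along the limit trajectory. Its initial state is at distance at least $\varepsilon$ from $\mathcal C$, which contradicts Lemma 4. $\square$

### A.5 Proof of Theorem 9

Define

$$
P=\sum_{i<j}\int_{e_{ij}}^\infty w(e)\,de.
$$

Each term vanishes near the states where $e_{ij}=\infty$. Hence $P$ is bounded and $C^1$ on the whole state space. By (7) with $\kappa=\bar\omega/2=1/(2r)$, almost everywhere,

$$
\dot P=\frac{4r}{(d-4r)^2}\sum_i\Big(\omega_i-\frac{\bar\omega}2\Big)\sigma_i\ \ge\ \frac{2}{(d-4r)^2}\sum_i|\sigma_i|.
$$

So $P$ is nondecreasing and $\int_0^\infty\sum_i|\sigma_i|\,dt<\infty$. Since $\int_e^\infty w\le w(e)$ for $e\ge0$, we get $\sum_{i<j}w_{ij}(t)\ge P(t)\ge P(0)$. This proves (ii).

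Suppose that (i) fails for some $\delta$ and $\varepsilon$. There are then times $t_k\to\infty$ and a fixed set $S$ that is a $\delta$-cluster violating the conclusion at every $t_k$. Fix $i_0\in S$. Along a subsequence, the distance of each agent from $i_0$ at time $t_k$ either stays bounded or tends to infinity. Let $S'$ be the set of agents of the first kind. It contains $S$. For large $k$, no link joins $S'$ to its complement during $[t_k,t_k+1]$.

Normalize by rigid motions with respect to agent $i_0$, and take a limit as in Appendix A.3. This gives a trajectory of the agents in $S'$ on $[0,1]$, with $|\omega_i|\le\bar\omega$ and

$$
\sum_{j\in S':\ e_{ij}<1}w_{ij}\sigma_{ij}\equiv0\qquad(i\in S').
$$

The weights are continuous, so $S$ is connected by links throughout some interval $[0,s_0]$ with $s_0>0$.

Each weight is locally constant on a dense open set of times. To see this, consider the continuous function $\min\{e_{ij},1\}$ on any open time interval. Either it is constant there, or its range contains an interval and hence a point near which $w$ is constant. In both cases $w_{ij}$ is constant on a subinterval. As there are finitely many pairs, all weights are locally constant on one dense open set of times.

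Take a time in this set that lies in $(0,s_0)$. Near it, the component of the link graph containing $S$ is a fixed connected graph with constant positive weights, and $m\theta_{ij}\notin2\pi\mathbb Z$ on its edges. Lemma 4 applies to this component. Therefore $S$ is in a circular formation at a sequence of times $s_l\downarrow0$, with signed radii $R_l$ satisfying $|R_l|\ge r$.

Choose $i,j\in S$ that are linked at time $0$. Then $v_i(0)\ne v_j(0)$, so

$$
R_l=\imath\,\frac{z_j(s_l)-z_i(s_l)}{v_j(s_l)-v_i(s_l)}
$$

converges to a finite $R$ with $|R|\ge r$. By continuity, $S$ is in a circular formation with signed radius $R$ at time $0$ of the limit trajectory. The conclusion of (i) thus holds for $S$ at $t_k$ for all large $k$ in the subsequence, which is a contradiction. $\square$
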